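# On the Minimax Distribution of the Error of Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delyon and Juditsky proved that one thresholding estimator attains the minimax rates over a Besov ball for a range of $L_\pi$ losses, using only marginal tail bounds on the noise. We determine, up to constants, the whole spatial distribution of the minimax error. The decreasing rearrangement of the error of a rank-thresholding estimator is bounded by a member of an explicit family of profiles, and every member of this family can be forced on any estimator. This gives the minimax risk for every rearrangement-invariant norm, with constants independent of the norm. The estimator is adaptive in white noise, density estimation and regression. Under marginal bounds alone adaptation has a price, which we determine for the deviations of the $L_\pi$ error in the dense zone.

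## 1. INTRODUCTION

Let $f=\sum_{j,k}\beta_{jk}\psi_{jk}$ be the wavelet expansion of a function on $[0,1)^d$. In density estimation and regression, a sample of size $N$ provides empirical coefficients
$$\hat\beta_{jk}=\beta_{jk}+\xi_{jk} \tag{1}$$
with errors of order $\varepsilon\asymp N^{-1/2}$. We wish to estimate $f$ and its derivatives of order $\sigma$, when $f$ lies in a ball of radius $L$ of the Besov space $B^s_{pq}$. Put
$$r=\frac{2(s-\sigma)}{2s+d},\qquad \pi_*=\frac{p}{1-r}.$$

Following Donoho, Johnstone, Kerkyacharian and Picard [6, 7], Delyon and Juditsky [4] studied thresholds of order $\varepsilon\sqrt{(j-j_0)_+}$, where $j_0$ depends on $s$ and $L$. Their Theorem 1 gives the rate $\varepsilon^r$ in $L_\pi$ for $\pi<\pi_*$ (the dense zone), and the slower optimal rate for $\pi>\pi_*$. At $\pi=\pi_*$ it gives an upper bound with an extra logarithm. The theorem assumes nothing about the dependence between the $\xi_{jk}$.

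Adaptive estimators without logarithmic loss were later obtained in specific models [9, 10, 13]; see [14] for recent bounds in probability. The logarithms at $\pi_*$ are studied in [8, 11, 13]. Closest to our aim is the work of Schmidt-Hieber [16], whose estimator is adaptive over Hölder balls in white noise for all $1\le\pi\le\infty$ at once. He left the extension to other classes open.

These results describe the error $g$ through particular norms. We study its decreasing rearrangement
$$g^*(t)=\inf\{h\ge0:\ |\{|g|>h\}|\le t\},$$
which is the uniform error after the worst set of measure $t$ has been removed. It determines all Lebesgue, Lorentz and Orlicz norms of $g$.

The following heuristic suggests the answer. A fraction $t$ of the coefficients of one level cannot be located if their size is below $\varepsilon\sqrt{\ln(e/t)}$. At level $j$ the Besov constraint allows them the size $L2^{-j(s+d/2)}t^{-1/p}$. At the level where the two sizes agree, they produce an error
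$$L^{1-r}\varepsilon^r\,t^{-1/\pi_*}\ln^{r/2}(e/t). \tag{2}$$
The index $q$ limits the number of values of $t$ for which this can happen together.

We turn this into matching upper and lower bounds which hold for all $t$ simultaneously (Theorems 1 and 2). The upper bound needs only marginal information on the noise, as in [4]. To our knowledge, neither these bounds nor the resulting minimax risk for a general rearrangement-invariant norm were known, even in white noise. We also show that under marginal assumptions the use of $j_0$ in [4] cannot be removed without loss (Theorem 3).

Several ingredients are borrowed. Thresholds that depend on rank come from false discovery rate estimation, model selection and SLOPE [1, 2, 18]. The offset $(j-j_0)_+$ is that of [4]. Bounding the error deterministically by both the signal and the noise is the method of [5, 6]. The lower bounds in Theorem 3 use the change of measure of [3, 12], and a similar iterated logarithm occurs in adaptive testing [17].

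Section 2 states the results for model (1), Section 3 applies them to density estimation and regression, and Section 4 contains the proofs.

## 2. ERROR PROFILES ON BESOV SPACES

### 2.1. *Wavelets, Besov Spaces and Losses*

We use a periodized orthonormal basis of continuous, compactly supported tensor-product wavelets on the torus $[0,1)^d$ [15]. The constant function is included in level $0$. Level $j$ then consists of $m_j$ functions $\psi_{jk}$, where $2^{jd}\le m_j\le2^{(j+1)d}$. Each $\psi_{jk}$ is attached to a dyadic cube $Q_{jk}$ of side $2^{-j}$ and is supported in the concentric cube $S_{jk}$ of side $A2^{-j}$, with $A\ge1$ fixed.

For $0<p,q\le\infty$ set
$$\kappa=s+d/2-d/p,\qquad\gamma=\sigma+d/2,\qquad\tau=s-\sigma,$$
so that $r=\tau/(\tau+\gamma)$ and $\gamma-\kappa=d/p-\tau$. Define
$$\|\beta\|_{spq}=\big\|(2^{j\kappa}\|\beta_{j\cdot}\|_p)_{j\ge0}\big\|_q,\qquad\mathscr F=\{\beta:\|\beta\|_{spq}\le L\}.$$
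For sufficiently regular wavelets this is an equivalent quasi-norm of $B^s_{pq}$.

The pointwise size of a sequence is measured by either of the functions
$$T\beta=\max_{|\nu|\le\sigma}\Big|\sum_{j,k}\beta_{jk}\,\partial^\nu\psi_{jk}\Big|\qquad\text{or}\qquad T\beta=\sum_{j,k}2^{j\gamma}|\beta_{jk}|1_{Q_{jk}}. \tag{3}$$
All results hold for both choices. In the first, $\sigma$ is an integer and the wavelets are in $C^\sigma$; for $\sigma=0$ it is $T\beta=|f|$. The second is defined for real $\sigma\ge0$. For regular wavelets its $L_\pi$ norm dominates the Sobolev norm $W^\sigma_\pi$ when $1<\pi<\infty$. The series converge absolutely almost everywhere if $\beta\in\mathscr F$ and $\sigma<s$.

A *rearrangement-invariant quasi-norm* is a homogeneous functional $\|\cdot\|_{\mathcal X}$ with values in $[0,\infty]$ such that $\|1\|_{\mathcal X}=1$ and
$$g^*\le h^*\ \Rightarrow\ \|g\|_{\mathcal X}\le\|h\|_{\mathcal X},\qquad\|g+h\|_{\mathcal X}\le C_{\mathcal X}(\|g\|_{\mathcal X}+\|h\|_{\mathcal X}).$$
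It is a norm if $C_{\mathcal X}=1$. We also apply it to functions on $(0,1)$, viewed as functions of the first coordinate.

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $d,s,p,q,\sigma$, the wavelets, and the constants $K,D$ below. They are locally uniform in $s$ and do not depend on $L$ or $\varepsilon$.

### 2.2. *Main Result*

Suppose that (1) is observed for $j\le j_1$. Write $x^*(n)$ for the $n$th largest modulus of the entries of a vector $x$. Fix $K\ge2\sigma+d+3$ and offsets $\ell_j\ge0$, and put
$$\lambda_j(n)=\varepsilon\sqrt{K\ln(em_j/n)+\ell_j},\qquad1\le n\le m_j.$$
Let $n_{jk}$ be the rank of $|\hat\beta_{jk}|$ within its level, in decreasing order, with ties broken by index. The estimator is
$$\tilde\beta_{jk}=\hat\beta_{jk}\,1\{|\hat\beta_{jk}|>4\lambda_j(n_{jk})\}\quad(j\le j_1),\qquad\tilde\beta_{jk}=0\quad(j>j_1). \tag{4}$$

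Let $j_0$ and $j_*$ be the least nonnegative integers such that
$$L2^{-j_0(s+d/2)}\le\varepsilon,\qquad L2^{-j_*\kappa}\le\varepsilon\sqrt{j_*+1}. \tag{5}$$
Let $D\ge1$ be a constant.

*Assumption 1.* $0\le\sigma<s$, $\kappa>0$, $L>\varepsilon$, and $j_1\ge\max(j_0,j_*)-D$.

Then $j_0,j_*\ge1$, the two sides of each inequality in (5) are of the same order, and $j_*\asymp\Lambda:=\ln(eL/\varepsilon)$.

*Assumption 2.* For $j\le j_1$, all $k$, and $\lambda_j(m_j)\le\lambda\le\lambda_j(1)$,
$$E\,\xi_{jk}^2\,1\{|\xi_{jk}|>\lambda\}\le\varepsilon^2e^{-\lambda^2/\varepsilon^2}.$$

The next condition is used only for adaptation.

*Assumption 3.* For the same $j,\lambda$ and every nonempty set $G$ of indices,
$$P\big(\min_{k\in G}|\xi_{jk}|>\lambda\big)\le e^{-|G|\lambda^2/\varepsilon^2}.$$

Put $I=\{0,\dots,j_*-1\}$ if $p<\infty$, and $I=\{0,1,3,7,15,\dots\}\cap[0,j_*)$ if $p=\infty$. A *profile* is a function on $(0,1)$ of the form
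$$w_a(t)=\sum_{i\in I}(a_i2^{id/p})^{1-r}(\varepsilon\sqrt{i+1})^r\,1\{t<2^{-id}\}+\sum_{i\ge j_*}a_i2^{i(\gamma-\kappa)}\,1\{t<2^{-id}\}, \tag{6}$$
where $a_i\ge0$ and $\|a\|_q\le L$. The first sum refines (2). The second has the form of the classical rearrangement bounds for Besov functions (cf. [19]).

**THEOREM 1.** *Let Assumptions 1 and 2 hold, and suppose that either*

(i) *$\ell_j=K(j-j_0)_+$, or*

(ii) *$\ell_j=0$ and Assumption 3 holds.*

*Then for every $\beta\in\mathscr F$ there is a nonrandom profile $w_a$ such that*
$$E\sup_{0<t<1}\left(\frac{(T(\tilde\beta-\beta))^*(t)}{w_a(t)}\right)^2\le C.$$

For the converse, the data may come from any family of laws $(P_\beta)$ with the following property. Let $\mathscr F_0\subset\mathscr F$ be the set of sequences that vanish at level $0$ and have $\|\beta\|_{spq}\le L/D$.

*Assumption 4.* For $\beta,\beta'\in\mathscr F_0$ we have $P_\beta\ll P_{\beta'}$ and
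$$E_{\beta'}(dP_\beta/dP_{\beta'})^2\le\exp(D\|\beta-\beta'\|_2^2/\varepsilon^2).$$

**THEOREM 2.** *Let Assumptions 1 and 4 hold. There is $c\in(0,1)$ such that, for every profile $w_a$ and every estimator $\bar\beta$, some $\beta\in\mathscr F_0$ satisfies*
$$P_\beta\big\{(T(\bar\beta-\beta))^*(ct)\ge c\,w_a(t)\ \text{ for all }0<t<1\big\}\ge\tfrac12 .$$

Define $\rho_{\mathcal X}(L,\varepsilon)=\sup_{\|a\|_q\le L}\|w_a\|_{\mathcal X}$.

**COROLLARY 1.** *Under the conditions of Theorems 1 and 2, respectively, every rearrangement-invariant quasi-norm satisfies*
$$\sup_{\mathscr F}E\|T(\tilde\beta-\beta)\|_{\mathcal X}^2\le C\rho_{\mathcal X}^2,\qquad\inf_{\bar\beta}\sup_{\mathscr F}E\|T(\bar\beta-\beta)\|_{\mathcal X}^2\ge c'\rho_{\mathcal X}^2.$$
*Here $C$ does not depend on $\mathcal X$, and $c'$ depends on it only through $C_{\mathcal X}$. In particular, one pair of constants serves for all rearrangement-invariant norms.*

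Some comments on the conditions follow.

- Apart from constants and the exact range of $\lambda$, Assumption 2 is the second-moment case of the moderate deviation condition (14) of [4]. Case (i) therefore allows arbitrary dependence and uses $j_0$, as [4] does. The condition $\kappa>0$ is weaker than the condition $s\ge d/p$ imposed there.
- In case (ii) the thresholds involve only $\varepsilon$ and an upper bound for $\sigma$. They do not involve $s,p,q,L$ or the loss.
- Variables $\xi_{jk}=\varepsilon Z_{jk}/2$ with standard normal $Z_{jk}$ satisfy Assumption 2, because $EZ^2e^{Z^2/4}=2^{3/2}<4$. If they are independent, Assumption 3 follows by Markov's inequality, and Assumption 4 holds with $D=4$.

**COROLLARY 2.** *Let $s'=s-d/p+d/\pi$ and $\delta_0>0$. With constants that may depend on $\delta_0$, uniformly over $\pi\le\infty$ with $\min(\pi,s'-\sigma)\ge\delta_0$,*
$$\rho_{L_\pi}\asymp L^{1-r}\varepsilon^r\Big\|\big((i+1)^{r/2}2^{id(1/\pi_*-1/\pi)}\big)_{i\in I}\Big\|_v,\qquad\frac1v=\Big(\frac1\pi-\frac{1-r}q\Big)_+. \tag{7}$$
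*For a fixed Lorentz space $L_{\pi,u}$ with $\pi<\infty$ and $s'>\sigma$, the same formula holds with $1/v=(1/u-(1-r)/q)_+$.*

For fixed $\pi<\pi_*$ and $\pi>\pi_*$, (7) gives the known orders $L^{1-r}\varepsilon^r$ and $L(\varepsilon\sqrt\Lambda/L)^{(s'-\sigma)/\kappa}$. Further consequences can be read from (6) and (7).

- *The critical index.* For $p<\infty$,
$$\rho_{L_{\pi_*,u}}\asymp L^{1-r}(\varepsilon^2\Lambda)^{r/2}\Lambda^{(1/u-(1-r)/q)_+}.$$
For $u=\pi_*$ the extra exponent is $(1-p/q)_+/\pi_*$. It is smaller than that of [4] when $\pi_*>2$ and $q>p$.
- *The transition.* For $p<\infty$, uniformly in $\pi_*/2\le\pi\le\pi_*$,
$$\rho_{L_\pi}\asymp L^{1-r}\varepsilon^r\min\{(\pi_*-\pi)^{-1},\Lambda\}^{r/2+1/v}.$$
- *Hölder balls.* For $p=\infty$, uniformly in $1\le\pi\le\infty$,
$$\rho_{L_\pi}\asymp L^{1-r}\varepsilon^r\min(\pi,\Lambda)^{r/2}.$$
The bound of [16] has the larger factor $\min(\sqrt\pi,\Lambda^{r/2})$.
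- *Exponential norms.* For $p=\infty$ and the quasi-norm $\sup_tg^*(t)\ln^{-1/\alpha}(e/t)$ of $\exp L^\alpha$, the order is $L^{1-r}\varepsilon^r\Lambda^{(r/2-1/\alpha)_+}$. With $\sigma=0$ it is free of logarithms exactly when $\alpha\le2+d/s$. Thus the optimal error has lighter spatial tails than Gaussian noise.

It remains to ask whether one can do without both $j_0$ and Assumption 3.

**THEOREM 3.** (i) *Let $0<\delta\le1/2$ and $\ell_j=\ln((j+2)^2/\delta)$. Suppose that Assumptions 1 and 2 hold and that $\varepsilon'=\varepsilon\sqrt{\ell_{j_0}}<L$. For each $\beta\in\mathscr F$, with probability at least $1-\delta$,*
$$\|T(\tilde\beta-\beta)\|_{\mathcal X}\le C\rho_{\mathcal X}(L,\varepsilon')\quad\text{for all }\mathcal X.$$

*In the next two statements $\xi_{jk}=\varepsilon\zeta_j/2$ with independent standard normal $\zeta_j$, and all levels are observed. The radius $L$ and the quasi-norm are fixed, $\varepsilon$ is small, and $c$ may depend on all fixed quantities.*

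(ii) *Fix $s_2>s_1>\max(\sigma,d/p-d/2)$. For every estimator and every $\delta\in[\varepsilon,1/2]$, there are $s\in[s_1,s_2]$ and $\beta$ with $\|\beta\|_{spq}\le L$ such that*
$$P_\beta\Big\{\|T(\bar\beta-\beta)\|_{\mathcal X}\ge c\Big(\varepsilon^2\ln\frac{\ln(1/\varepsilon)}\delta\Big)^{r/2}\Big\}>\delta.$$

(iii) *If $E_0\|T\bar\beta\|^2_{\mathcal X}=O(\varepsilon^{2r+\eta})$ for some $\eta>0$, then*
$$\sup_{\mathscr F}E\|T(\bar\beta-\beta)\|^2_{\mathcal X}\ge c(\varepsilon^2\ln(1/\varepsilon))^r.$$

For $\mathcal X=L_\pi$ with $\pi<\pi_*$, the bounds (i) and (ii) match. Since $0$ belongs to every ball, (iii) shows that under Assumption 2 alone no estimator has risk $O(\varepsilon^{2r})$ for two different values of $s$.

## 3. APPLICATIONS

In this section $s>d/p$, $0\le\sigma<s$, $L>1$, and $B\ge2$ is known. Let $j_1$ be the largest integer with $2^{j_1d}\le N/\ln^2N$. We use (4) with $\ell_j=0$ and $\varepsilon^2=C_0/N$, where $C_0$ is large enough in terms of $B$, $K$ and the wavelets. Constants may now depend on $B$, $C_0$ and $L$.

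### 3.1. *Density Estimation*

Let $X_1,\dots,X_N$ be independent with density $f\le B$, and put $\hat\beta_{jk}=N^{-1}\sum_i\psi_{jk}(X_i)$.

**THEOREM 4.** *For large $N$, the bounds of Theorems 1 and 2 and of Corollary 1 hold over the class of densities $f\le B$ with coefficients in $\mathscr F$.*

### 3.2. *Nonparametric Regression*

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X$ is uniform, $E(Y\mid X)=f(X)$ and $E(|Y|^3\mid X)\le B$. As in [4], large observations are discarded:
$$\hat\beta_{jk}=\frac1N\sum_{i=1}^NY_i\,1\{|Y_i|\le M_j\}\,\psi_{jk}(X_i),\qquad M_j=2^{-jd/2}\sqrt{N/\ln N}. \tag{8}$$

**THEOREM 5.** *For large $N$, the bounds of Theorems 1 and 2 and of Corollary 1 hold over the class of such laws for which $f$ has coefficients in $\mathscr F$.*

In both problems a single estimator, which does not use $s,p,q,L$, is therefore minimax up to a constant for all rearrangement-invariant norms.

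## 4. PROOFS OF THEOREMS

We use two elementary inequalities, for vectors and for functions:
$$(x+y)^*(n)\le x^*(\lceil n/2\rceil)+y^*(\lceil n/2\rceil),\qquad\Big(\sum g_j\Big)^*\Big(\sum t_j\Big)\le\sum g_j^*(t_j). \tag{9}$$
Here $t_j\ge0$ and $g^*(0)=\|g\|_\infty$. Throughout, put
$$x_i=\frac{2^{id/p}}{\varepsilon\sqrt{i+1}}.$$

### 4.1. *Proof of Theorem 1*

Let $\Delta_j=\max_n\xi_j^*(n)1\{\xi_j^*(n)>\lambda_j(n)\}$, so that $\xi_j^*(n)\le\lambda_j(n)+\Delta_j$ for all $n$.

**LEMMA 1.** *For $j\le j_1$ and all $n$,*
$$(\tilde\beta_j-\beta_j)^*(n)\le\min\{3\beta_j^*(\lceil n/4\rceil),\,10\lambda_j(n)\}+2\Delta_j.$$

*Proof.* Drop the index $j$, put $n'=\lceil n/2\rceil$, and note that $\lambda(n')\le2\lambda(n)$. The $n$th largest discarded entry has rank at least $n$, so $(\hat\beta-\tilde\beta)^*(n)\le4\lambda(n)$. Since $\tilde\beta-\beta=\xi-(\hat\beta-\tilde\beta)$, (9) gives
$$(\tilde\beta-\beta)^*(n)\le5\lambda(n')+\Delta\le10\lambda(n)+\Delta.$$

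If the entry of rank $n$ is kept, then
$$\hat\beta^*(n)\le\beta^*(n')+2\lambda(n)+\Delta\le\beta^*(n')+\tfrac12\hat\beta^*(n)+\Delta.$$
The $n$th largest kept entry has rank at least $n$. Hence $\tilde\beta^*(n)\le2\beta^*(n')+2\Delta$ for all $n$. Applying (9) to $\tilde\beta-\beta$ gives the other bound. ∎

**LEMMA 2.** *Assumption 2 implies $E\Delta_j^2\le\varepsilon^2e^{-\ell_j}$. In case* (ii) *we also have $E\Delta_j^2\lesssim\varepsilon^2(j+1)2^{-jd(K-2)}$.*

*Proof.* Write $m=m_j$. For $1\le2^l\le m$ let $\mu_l=\lambda_j(m2^{-l})$. If $m2^{-l-1}<n\le m2^{-l}$ and $\xi_j^*(n)>\lambda_j(n)$, then
$$\xi_j^*(n)^2\le\frac{2^{l+1}}m\sum_k\xi_{jk}^2\,1\{|\xi_{jk}|>\mu_l\}.$$
Therefore
$$E\Delta_j^2\le\varepsilon^2e^{-\ell_j}\sum_{l\ge0}2^{l+1}e^{-K}2^{-Kl}\le\varepsilon^2e^{-\ell_j}.$$

In case (ii), since $n\ln(em/n)$ increases on $[1,m]$,
$$P(\Delta_j>0)\le\sum_{n=1}^m\binom mn\Big(\frac n{em}\Big)^{Kn}\le\sum_{n=1}^m\Big(\frac n{em}\Big)^{(K-1)n}\le m^{2-K}.$$
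It remains to take expectations in
$$\Delta_j^2\le\lambda_j(1)^2\,1\{\Delta_j>0\}+\sum_k\xi_{jk}^2\,1\{|\xi_{jk}|>\lambda_j(1)\}.\qquad∎$$

**LEMMA 3.** *Let $b_j\ge0$ and $\|b\|_q\le L$. There is a profile $w_a$ with $a_0\gtrsim L$ such that $(Tz)^*\lesssim w_a$ for every sequence $z$ satisfying*
$$z_j^*(n)\le\min\big\{b_j2^{-j\kappa}n^{-1/p},\ \varepsilon\sqrt{\ln(em_j/n)}\big\}\quad\text{for all }j,n. \tag{10}$$

*Proof.* Let $\eta=\min(\tau,\kappa)/2$. Replace $b_j$ by the larger number
$$\sup_lb_l2^{-\eta|j-l|}+L2^{-\eta|j-j_*|}.$$
We now have $\|b\|_q\lesssim L$ and
$$2^{-\eta}\le b_{j+1}/b_j\le2^\eta,\qquad b_{j_*}\ge L,\qquad b_0\ge L2^{-\kappa j_*}\gtrsim\varepsilon\sqrt{j_*+1}. \tag{11}$$

Put $g_j=2^{j\gamma}\max_k|z_{jk}|1_{S_{jk}}$. The cubes of one level have bounded overlap, so $Tz\lesssim\sum_jg_j$. The set $\{g_j>2^{j\gamma}z_j^*(n)\}$ is covered by $n-1$ of these cubes. Taking $n=\lceil t2^{jd}A^{-d}\rceil$, and then $n=1$, we obtain
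$$g_j^*(t)\lesssim\min\{b_j2^{-j\tau}t^{-1/p},\ \varepsilon2^{j\gamma}\sqrt{\ln(e/t)}\},$$
$$\|g_j\|_\infty\lesssim\min\{b_j2^{j(\gamma-\kappa)},\ \varepsilon2^{j\gamma}\sqrt{j+1}\}.$$
For an integer $J\ge0$, apply (9) with $t_j=t(1+|j-J|)^{-2}/3$, whose sum is at most $t$. Use the second bound on $g_j^*$ for $j\le J$ and the first for $j>J$. This gives
$$(Tz)^*(t)\lesssim\varepsilon2^{J\gamma}\sqrt{\ln(e/t)}+b_J2^{-J\tau}t^{-1/p}. \tag{12}$$
Define $l$ by $2^{-(l+1)d}\le t<2^{-ld}$.

*Case $l<j_*$.* Let $i$ be the largest element of $I$ not exceeding $l$. Then $t<2^{-id}$, $\ln(e/t)\lesssim i+1$ and $t^{-1/p}\lesssim2^{id/p}$.

By (11), the sequence $F_J=2^{J(s+d/2)}/b_J$ increases to infinity with bounded ratios, and $F_0\lesssim x_i$. So the least $J=J(i)$ with $F_J\ge x_i$ satisfies $F_J\asymp x_i$. For this $J$ the numbers $\varepsilon2^{J\gamma}\sqrt{i+1}$ and $b_J2^{-J\tau}2^{id/p}$ are of the same order. Taking their geometric mean with weights $r$ and $1-r$, we get from (12)
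$$(Tz)^*(t)\lesssim(b_{J(i)}2^{id/p})^{1-r}(\varepsilon\sqrt{i+1})^r.$$

Set $a_i=b_{J(i)}$ for $i\in I$. The equality $J(i)=J(i')$ forces $x_i\asymp x_{i'}$. The ratio of consecutive $x_i$ along $I$ tends to $2^{d/p}>1$ if $p<\infty$, and equals $2^{-1/2}$ if $p=\infty$. Thus $J(\cdot)$ takes each value a bounded number of times, and $\|(a_i)_{i\in I}\|_q\lesssim L$.

*Case $l\ge j_*$.* Argue as for (12) with $J=l$, but take $t_j=0$ for $j\le l$. Then
$$(Tz)^*(t)\lesssim\varepsilon2^{j_*\gamma}\sqrt{j_*+1}+\sum_{j=j_*}^lb_j2^{j(\gamma-\kappa)}+b_l2^{l(d/p-\tau)}.$$
By (5) and (11), the first term is at most a constant times the summand $j=j_*$. The last term equals the summand $j=l$. Set $a_i=b_i$ for $i\ge j_*$.

Finally, put $a_i=0$ at the remaining indices, add $L$ to $a_0$, and divide $a$ by a constant so that $\|a\|_q\le L$. ∎

We now prove the theorem. Put $b_j=2^{j\kappa}\|\beta_{j\cdot}\|_p$ and $U_j(n)=b_j2^{-j\kappa}n^{-1/p}$, so that $\beta_j^*(n)\le U_j(n)$. For $j\le j_1$, obtain $z_j$ by soft thresholding $\tilde\beta_j-\beta_j$ at $2\Delta_j$. For $j>j_1$ let $z_j=-\beta_j$. Then
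$$T(\tilde\beta-\beta)\le Tz+C\Delta,\qquad\Delta=\sum_{j\le j_1}2^{j\gamma}\Delta_j. \tag{13}$$
By Lemma 1, $z_j^*\lesssim U_j$ for all $j$, and $z_j^*\lesssim\lambda_j$ for $j\le j_1$. We claim that
$$z_j^*(n)\lesssim\varepsilon\sqrt{\ln(em_j/n)}. \tag{14}$$
We shall use the bound $U_j(n)\le\varepsilon2^{-(j-j_0)(s+d/2)}(m_j/n)^{1/p}$, which follows from (5).

Let $j\le j_1$. If $j>j_0$ and $m_j/n\le2^{(j-j_0)d}$, then $U_j(n)\le\varepsilon2^{-(j-j_0)\kappa}\le\varepsilon$. Otherwise $(j-j_0)_+\lesssim\ln(em_j/n)$, and (14) follows from $z_j^*\lesssim\lambda_j$.

Let $j>j_1$. If $p=\infty$, then $U_j(n)\lesssim\varepsilon$ because $j\ge j_0-D$. If $p<\infty$, then $U_j(n)\lesssim\varepsilon\sqrt{j+1}\,n^{-1/p}$ because $j\ge j_*-D$. In this case (14) follows from $\ln(em_j)\le\ln(em_j/n)\ln(en)$.

Thus $z/C$ satisfies (10). Lemma 3 gives a nonrandom profile with $(Tz)^*\lesssim w_a$ and $w_a\gtrsim L^{1-r}\varepsilon^r$ on $(0,1)$. Since $K/2>\gamma$ and $d(K-2)/2>\gamma$, Lemma 2 and Minkowski's inequality give, in both cases,
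$$(E\Delta^2)^{1/2}\lesssim\varepsilon2^{j_0\gamma}\asymp L^{1-r}\varepsilon^r.$$
The theorem follows from (13). ∎

### 4.2. *Proof of Theorem 2*

We take a prior under which $\beta$ is a sum of independent blocks. Each block forces a part of the profile, and the probabilities of failure are summable.

**LEMMA 4.** *Let $\beta^0\in\mathscr F_0$ be fixed, and let $\chi$ be random with $\beta^0+\chi\in\mathscr F_0$ and $D\|\chi\|_2^2\le H\varepsilon^2$. Draw the data from $P_{\beta^0+\chi}$. Suppose that an event, for each fixed value of the data, has probability at most $\omega$ under the prior of $\chi$. Then its probability is at most $(\omega e^H)^{1/2}$.*

*Proof.* Under the product of $P_{\beta^0}$ and the prior, the event has probability at most $\omega$. The density of the joint law with respect to this product has second moment at most $e^H$. Apply the Cauchy–Schwarz inequality. ∎

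**LEMMA 5.** *If $\|a\|_q\le L$, there are numbers $\bar a_i\ge a_i$ and integers $J_i\ge i$, for $i\in I$, such that $\|\bar a\|_q\lesssim L$ and:*

1. *the numbers $h_i=(\bar a_i2^{id/p})^{1-r}(\varepsilon\sqrt{i+1})^r$ increase at least geometrically along $I$;*
2. *$2^{J_i(s+d/2)}\asymp\bar a_ix_i$, and hence $h_i\asymp\varepsilon\sqrt{i+1}\,2^{J_i\gamma}$;*
3. *the map $i\mapsto J_i$ takes each value a bounded number of times.*

*Proof.* Enumerate $I$ as $i(0)<\dots<i(M)$. For a small $\eta\le\kappa$ put
$$\bar a_{i(n)}=\max_{n'}a_{i(n')}2^{-\eta|n-n'|}+L2^{-\eta(M-n)}.$$
Then $\|\bar a\|_q\lesssim L$, and consecutive ratios of $\bar a$ lie in $[2^{-\eta},2^\eta]$. Consecutive ratios of $h$ are at least $2^{(1-r)(d/p-\eta)}$ if $p<\infty$, and at least $2^{r/2-\eta}$ if $p=\infty$. This proves 1.

By the minimality of $j_*$,
$$\bar a_i\ge L2^{-\kappa(j_*-1-i)}\ge2^{i\kappa}\varepsilon\sqrt{i+1},$$
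so $\bar a_ix_i\ge2^{i(s+d/2)}$. Let $J_i$ be the largest integer with $2^{J_i(s+d/2)}\le\bar a_ix_i$. Then $J_i\ge i$, and 2 holds.

For $p<\infty$, consecutive ratios of $\bar a_ix_i$ exceed a constant greater than $1$, apart from a bounded number of initial terms. For $p=\infty$ they are at most $2^{\eta-1/2}<1$. This proves 3. ∎

*Geometry.* We use the translates and dilates of one mother wavelet $\psi$. For the first choice in (3), fix $\nu$ with $|\nu|=\sigma$ and $\partial^\nu\psi\not\equiv0$. This function is continuous and has integral zero. Hence, for large $j$, there is a cube $V_{jk}\subset S_{jk}$ of side $c_02^{-j}$ on which $\partial^\nu\psi_{jk}\ge c_02^{j\gamma}$. For the second choice put $V_{jk}=Q_{jk}$.

Fix an integer $R\ge40$ so large that:

- for each $j\ge0$, level $j+R$ contains $2^{jd}$ wavelets with disjoint cubes $S$;
- for $j\ge R$, each $V_{jk}$ is defined and contains two disjoint cubes $S_{j+R,k'}$.

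A small $\theta>0$ is chosen after $R$, and a small $c>0$ after $\theta$.

The estimator enters only through the following consequence of (9) and the subadditivity of $T$. If $T(\beta-\beta')\ge2h$ on a set of measure greater than $2t$, then
$$(T(\bar\beta-\beta))^*(t)<h\quad\text{and}\quad(T(\bar\beta-\beta'))^*(t)<h\quad\text{cannot both hold.} \tag{15}$$
In particular, the argument applies to arbitrary estimates of $f$ and its derivatives.

*The prior.* For each $i\in I$, take $2^{(J_i+R)d}$ wavelets with disjoint cubes at level $J_i+2R$. Divide them into $n_i=2^{(J_i-i)d}$ groups of size $2^{(i+R)d}$. In each group, independently, choose one wavelet uniformly and give it the coefficient $\theta\varepsilon\sqrt{i+1}$. This is block $i$. Its squared $\ell_2$ norm is $\theta^2\varepsilon^2n_i(i+1)$. Its Besov norm is
$$2^{2R\kappa}\theta\,2^{J_i(s+d/2)}/x_i\lesssim\theta\bar a_i.$$

One more block, a chain of nested wavelets, treats the second sum in (6). Increase $a_{j_*}$ to $L$, and for $l\ge0$ put
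$$i_l=j_*+lR,\qquad\alpha_l=\max_{i_l\le i<i_{l+1}}a_i,\qquad W_l=\sum_{l'\le l}\alpha_{l'}2^{i_{l'}(\gamma-\kappa)},\qquad W_{-1}=0.$$
Step $l$ of the chain is one wavelet of level $i_l+2R$, with coefficient $\theta\alpha_l2^{-i_l\kappa}$. At step $0$ it is chosen uniformly among $2^{(j_*+R)d}$ wavelets with disjoint cubes $S$. At each later step it is chosen uniformly between two wavelets whose cubes $S$ are disjoint and lie in the cube $V$ of the preceding step. The chain has Besov norm $\lesssim\theta L$. By (5), its squared $\ell_2$ norm is $\lesssim\theta^2\varepsilon^2(j_*+1)$.

Let $\beta$ be the sum of all these independent blocks. By Lemma 5, each level is used by a bounded number of them. For small $\theta$, therefore, $\beta$ lies in $\mathscr F_0$, and so does $\beta$ with any one block removed. Different blocks may overlap in space. This is harmless, since we compare only sequences that differ in a single block.

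*The first sum.* Let
$$\mathcal A_i=\{(T(\bar\beta-\beta))^*(c2^{-id})<ch_i\}.$$
Fix all blocks except block $i$. If two values of this block differ in at least $n_i/2$ groups, then $T(\beta-\beta')\gtrsim\theta h_i$ on a set of measure $\gtrsim n_i2^{-J_id}=2^{-id}$. By (15), for fixed data, any two values for which $\mathcal A_i$ holds agree in more than $n_i/2$ groups. The prior probability of these values is thus at most
$$\omega=2^{n_i}\,2^{-(i+R)n_i/2}.$$
For small $\theta$, Lemma 4 applies with $e^H=2^{n_i(i+1)/4}$ and gives
$$P(\mathcal A_i)\le2^{-n_i(i+2R-5)/8}\le2^{-(i+2R-5)/8}.$$
Hence $\sum_iP(\mathcal A_i)\le1/4$.

Suppose that no $\mathcal A_i$ occurs. Given $t$, take the largest $i\in I$ with $t<2^{-id}$. Then $(T(\bar\beta-\beta))^*(ct)\ge ch_i$. By Lemma 5, the first sum in (6) is at most $Ch_i$.

*The second sum.* Suppose that two chains first differ at step $l'\le l$. Consider the cube $V$ of step $l$ of the first chain, with the cube $S$ of its step $l+1$ removed. On this set, the steps before $l'$ cancel and the remaining steps of the second chain vanish. Steps $l',\dots,l$ of the first chain contribute with the same sign, and its later steps vanish. Hence
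$$T(\beta-\beta')\gtrsim\theta(W_l-W_{l'-1})\quad\text{on a set of measure}\gtrsim2^{-i_ld}. \tag{16}$$

Put $l_0=0$, and let $l_{n+1}$ be the least $l$ with $W_l\ge2W_{l_n}$, as long as one exists. Since $W_0>0$, we have $l_n\ge n$. Let
$$\mathcal A'_n=\{(T(\bar\beta-\beta))^*(c2^{-i_{l_n}d})<cW_{l_n}\}.$$
If $l'\le n$, then $W_{l'-1}\le W_{l_n}/2$. By (15) and (16), for fixed data and fixed other blocks, all chains for which $\mathcal A'_n$ holds agree in steps $0,\dots,n$. Their prior probability is at most $2^{-(j_*+R)d-n}$. For small $\theta$, Lemma 4 applies with $e^H=2^{j_*+1}$ and gives $P(\mathcal A'_n)\le2^{(1-R-n)/2}$. Hence $\sum_nP(\mathcal A'_n)\le1/4$.

Suppose that no $\mathcal A'_n$ occurs. The second sum in (6) vanishes unless $t<2^{-j_*d}$. For such $t$, take the largest $l$ with $t<2^{-i_ld}$ and the largest $n$ with $l_n\le l$. The second sum is at most $CW_l\le2CW_{l_n}$, while $(T(\bar\beta-\beta))^*(ct)\ge cW_{l_n}$.

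After decreasing $c$, the event in the theorem has probability at least $1/2$ on average over the prior. It therefore has such probability for some $\beta$. ∎

### 4.3. *Proofs of Corollaries 1 and 2*

The upper bound of Corollary 1 follows at once from Theorem 1. For the lower bound, put $w^{(n)}(t)=w_a(2^nt)1\{t<2^{-n}\}$. This function is equimeasurable with the sum of two disjointly supported copies of $w^{(n+1)}$. Hence $\|w_a\|_{\mathcal X}\le(2C_{\mathcal X})^n\|w^{(n)}\|_{\mathcal X}$. Fix $n$ with $2^{-n}\le c$. On the event of Theorem 2 we have $(T(\bar\beta-\beta))^*\ge cw^{(n)}$. Taking the supremum over $a$ finishes the proof.

For Corollary 2, Lemma 5 bounds the first sum in (6) by $C\max_ih_i1\{t<2^{-id}\}$. Its $L_\pi$ norm is therefore at most $C\|(h_i2^{-id/\pi})_{i\in I}\|_\pi$. The reverse bound, with $a$ in place of $\bar a$, follows by integrating over the intervals $[2^{-(i+1)d},2^{-id})$. Both constants are uniform for $\pi\ge\delta_0$. By Hölder's inequality and its case of equality, for any finite sequence $y$,
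$$\sup_{\|a\|_q\le L}\|(a_i^{1-r}y_i)\|_\pi=L^{1-r}\|y\|_v.$$
Thus the first sum contributes the right-hand side of (7).

Since $\gamma-\kappa-d/\pi=\sigma-s'\le-\delta_0$, the second sum has $L_\pi$ norm $\lesssim L2^{j_*(\gamma-\kappa-d/\pi)}$. By (5), this is at most a constant times the term $i=\max I$ of (7).

For $L_{\pi,u}$, repeat the argument with the equivalent quasi-norm $\|(2^{-id/\pi}g^*(2^{-(i+1)d}))_{i\ge0}\|_u$. ∎

### 4.4. *Proof of Theorem 3*

(i) A nonzero $\Delta_j$ exceeds $\varepsilon$. By Lemma 2, all $\Delta_j$ vanish outside an event of probability at most $\sum_je^{-\ell_j}\le\delta$. We have $\ell_{j_0}\ge1$ and $\ell_j\le\ell_{j_0}+(j-j_0)_+$. So, when all $\Delta_j$ vanish, the proof of (14) gives the same bound for $z=\tilde\beta-\beta$ with $\varepsilon'$ in place of $\varepsilon$. Apply Lemma 3 with $\varepsilon'$.

For (ii) and (iii), let $\beta^{(j)}$, $j\ge1$, have all coefficients of level $j$ equal to $\mu\varepsilon/2$ and all others zero. Write $P_j$ for its law, $P_0$ for the law at zero, and $H_j=\mu\varepsilon2^{j\gamma}$. Then
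$$\|\beta^{(j)}\|_{spq}\le2^{d/p}\mu\varepsilon2^{j(s+d/2)}. \tag{17}$$

We have $\sum_k\psi_{jk}(x)=2^{jd/2}\Psi(2^jx)$ for a fixed nonconstant periodic function $\Psi$. For either choice in (3), it follows that $T\beta^{(j)}\lesssim H_j$ everywhere, and $T\beta^{(j)}\gtrsim H_j$ on a set of measure bounded below. If $R$ is large and $j-j'\ge R$, the latter bound also holds for $T(\beta^{(j)}-\beta^{(j')})$. By the dilation argument of Section 4.3, both functions have $\mathcal X$-norm $\gtrsim H_j$. For small $c$, the events
$$\mathcal B_j=\{\|T(\bar\beta-\beta^{(j)})\|_{\mathcal X}<cH_j\},\qquad j=R,2R,\dots,$$
are therefore disjoint, and $\|T\bar\beta\|_{\mathcal X}\gtrsim H_j$ on $\mathcal B_j$.

Under $P_j$ the data reduce to $(\zeta_i+\mu1\{i=j\})_{i\ge0}$. The Cauchy–Schwarz inequality gives
$$P_j(\mathcal B_j)^2\le e^{2\mu^2}P_{j'}(\mathcal B_j),\qquad P_j(\mathcal B_j)^2\le e^{\mu^2}P_0(\mathcal B_j). \tag{18}$$

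(ii) Take $\mu^2=\frac14\ln(\ln(1/\varepsilon)/\delta)$. Let $s(j)$ be the value of $s$ for which the right-hand side of (17) equals $L$. There are $M\asymp\ln(1/\varepsilon)$ multiples $j$ of $R$ with $s(j)\in[s_1,s_2]$. For each of them $H_j\asymp(\mu\varepsilon)^r$, with $r$ computed at $s(j)$.

Suppose that $P_j(\mathcal B_j)\ge1-\delta$ for all these $j$, and fix one of them, $j'$. By disjointness, some other $j$ has $P_{j'}(\mathcal B_j)\le\delta/(M-1)$. Then (18) gives
$$\frac14\le\frac{\sqrt{\delta\ln(1/\varepsilon)}}{M-1},$$
which is false for small $\varepsilon$.

(iii) Take $\mu^2=(\eta/2)\ln(1/\varepsilon)$. Let $j$ be the largest multiple of $R$ for which the right-hand side of (17) is at most $L$. Then $H_j\asymp(\mu\varepsilon)^r$, and Markov's inequality gives $P_0(\mathcal B_j)=O(\varepsilon^\eta)$. By (18), $P_j(\mathcal B_j)\to0$, so the risk at $\beta^{(j)}$ is $\gtrsim H_j^2$. ∎

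### 4.5. *Proofs of Theorems 4 and 5*

In the density model put $Y_i=1$. Since $M_j\ge1$ for $j\le j_1$, formula (8) then covers both models. Assumption 1 holds for large $N$, because
$$2^{j_0d}\lesssim N^{d/(2s+d)},\qquad2^{j_*d}\lesssim N^{d/(2\kappa)},\qquad2\kappa>d.$$

We check Assumptions 2 and 3. In this step the constants depend only on $B$, $K$ and the wavelets. The bias of $\hat\beta_{jk}$ is at most
$$BM_j^{-2}\|\psi_{jk}\|_1\lesssim2^{jd/2}\ln N/N\le N^{-1/2}.$$
For a set $G$ of indices and any choice of signs, consider the variable
$$Y1\{|Y|\le M_j\}\sum_{k\in G}\pm\psi_{jk}(X).$$
Its second moment is at most $B|G|$ by orthonormality, and its modulus is at most $C\sqrt{N/\ln N}$ by bounded overlap. Bernstein's inequality and a union bound over the signs give, for $\lambda\ge C/\sqrt N$,
$$P\big(\min_{k\in G}|\xi_{jk}|>\lambda\big)\le\Big[2\exp\big(-c\min\{N\lambda^2,\lambda\sqrt{N\ln N}\}\big)\Big]^{|G|}.$$

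In the range of the thresholds, $x=\lambda^2/\varepsilon^2$ satisfies $1\le x\le C\ln N$. If $\lambda$ is replaced by $u\lambda$ with $u\ge1$, the minimum in the exponent is at least $c\sqrt{C_0}\,ux$. For large $C_0$ we obtain
$$P\big(\min_{k\in G}|\xi_{jk}|>u\lambda\big)\le e^{-4|G|ux},\qquad u\ge1.$$
This gives Assumption 3. Taking $|G|=1$ and integrating over $u$ gives Assumption 2:
$$E\,\xi_{jk}^2\,1\{|\xi_{jk}|>\lambda\}\le2\varepsilon^2xe^{-4x}\le\varepsilon^2e^{-x}.$$
Theorem 1(ii) now yields the upper bounds.

For the lower bounds, let $f_\beta$ be the function with coefficients $\beta\in\mathscr F_0$. It has integral zero, and $\|f_\beta\|_\infty\le CL/D$ with $C$ independent of $D$, because $s>d/p$. For large $D$, the densities $1+f_\beta$ belong to the class of Theorem 4. Likewise, the laws of $Y=f_\beta(X)+Z$, with $Z$ standard normal and independent of $X$, belong to the class of Theorem 5, since $E|Z|^3<2$.

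In these two submodels $E_{\beta'}(dP_\beta/dP_{\beta'})^2$ equals, respectively,
$$\Big(1+\int\frac{(f_\beta-f_{\beta'})^2}{1+f_{\beta'}}\Big)^N\qquad\text{and}\qquad\Big(\int e^{(f_\beta-f_{\beta'})^2}\Big)^N.$$
Both are at most $\exp(2N\|\beta-\beta'\|_2^2)$. Assumption 4 therefore holds once $D\ge2C_0$. Theorem 2 applies, after subtracting the constant $1$ from the estimator in the density model. ∎
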